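\documentclass[12pt,envcountsame,envcountsect,runningheads,fleqn]{llncs}

\usepackage[a4paper,margin=2.52cm]{geometry}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\mand}{\sqcap}
\newcommand{\mor}{\sqcup}
\newcommand{\V}{\forall}
\newcommand{\E}{\exists}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mLP}{\mathcal{L}_\Phi}
\newcommand{\CN}{\Sigma_C}
\newcommand{\RN}{\Sigma_R}
\newcommand{\IN}{\Sigma_I}
\newcommand{\Self}{\mathtt{Self}}
\newcommand{\leqsp}{\leq_\Phi^\mathit{sp}}
\newcommand{\leqpos}{\leq_\Phi^\mathit{pos}}
\newcommand{\eqsp}{\equiv_\Phi^\mathit{sp}}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\dia}{\lozenge}
\newcommand{\bx}{\square}
\newcommand{\myend}{\mbox{}\hfill{\scriptsize$\vartriangleleft$}}

\title{A Short Proof of the Hennessy-Milner Property\\
for Comparisons in Description Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
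\titlerunning{The Hennessy-Milner Property for Comparisons}
\authorrunning{}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We give a short, self-contained proof of a theorem of Divroodi and Nguyen:
between finitely branching interpretations, inclusion of the sets of satisfied
semi-positive concepts is the largest bisimulation-based comparison. The logics
are the extensions of $\mathcal{ALC}_{reg}$ by any combination of inverse roles,
nominals, number restrictions, the universal role and local reflexivity. The
assumptions are the original ones: the inclusion holds at named individuals, and
a finiteness or reachability condition holds if the universal role is present.
The hard step, finding a bijection between successors, becomes a one-case
induction that removes a pair of objects from a minimal ``tight'' concept. It
uses neither an exchange procedure nor a matching theorem.
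\end{abstract}

\section{Introduction}

Bisimulations describe in structural terms what a modal language can
observe~\cite{vBenthem76,BRV2001}. Bisimilar states satisfy the same formulas,
and in finitely branching models the converse, known as the Hennessy-Milner
property, holds as well~\cite{HM85}. Both facts extend to graded
modalities~\cite{Rijke00} and to expressive description logics
(DLs)~\cite{DN15}.

Without negation, the natural question is whether every formula true at one
state is true at another. Kurtonina and de Rijke~\cite{KR97} answered it by means
of directed simulations, which match transitions in both directions but transfer
atomic facts in one direction only. Divroodi and Nguyen~\cite{DN13} developed
this notion, under the name of comparison, for a family of DLs extending
$\mathcal{ALC}_{reg}$. Their central result~\cite[Theorem~4.6]{DN13} is the
Hennessy-Milner property for comparisons and semi-positive concepts. Their
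results on bisimulation and minimization build on its proof.

Where does the difficulty lie? With number restrictions, a comparison must
contain a bijection between the successors of any two related objects. For
logical equivalence, such a bijection is found by counting each equivalence class
separately. For a preorder, different successors compete for the same partners.
The proof in~\cite{DN13} runs a nondeterministic procedure that exchanges
partners. If no run terminates, it extracts a set of successors with too few
partners, and from this set it builds a distinguishing concept. The procedure can
be replaced by an appeal to Hall's marriage theorem~\cite{Hall35}. This only
moves the work elsewhere, since Hall's theorem on perfect matchings is a special
case of the result to be proved (Example~\ref{ex:Hall}).

In this paper, we prove the theorem from the definitions, in both directions and
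under its original assumptions. Call a concept \emph{tight} if it holds at
equally many successors on the two sides. Conjunctions of tight concepts turn out
to be tight. Consequently, any related pair inside a minimal non-empty tight
concept can be matched and removed, and no choice ever has to be revised. All the
distinguishing concepts that we need come from a single construction. The same
lemma also gives the variant for positive concepts (over a serial interpretation,
without number restrictions) and the characterization of bisimulation (with
number restrictions), which are Theorems~4.7 and~5.1 of~\cite{DN13}.

The ingredients have a history. Finite conjunctions and disjunctions of
distinguishing formulas are used in~\cite{HM85,KR97}, and our treatment of
complex roles rests on the usual reduction laws of dynamic logic. Tight concepts
are the counterpart of the critical sets in proofs of the marriage theorem, as in
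Halmos and Vaughan~\cite{HV50}. Closure of critical sets under intersection is
also classical~\cite[Chapter~5]{MHall86}. Our bijection lemma is, as a statement,
a finite uniform form of Strassen's theorem~\cite{Strassen65}; see
Koperberg~\cite{Koperberg24} for its relation to Hall's theorem. What we
contribute is a proof that runs the critical-set argument on the concepts
themselves. Its invariant is then exactly what number restrictions express, so
the reduction to a matching problem and the solution of that problem collapse
into one step.

Among related works, \cite{KKV12} and~\cite{GS13} study expressiveness and
preservation for positive coalgebraic logics, and~\cite{Nguyen26} proves a fuzzy
Hennessy-Milner theorem for a language without number restrictions. Divroodi and
Nguyen returned to the subject in a journal article~\cite{DN17}. Its full text
was not available to us, and our remarks on their proof refer to~\cite{DN13}.

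\section{Notation and Semantics}

Fix finite sets $\CN$, $\RN$ and $\IN$ of concept names, role names and
individual names, and a set $\Phi \subseteq \{I,O,Q,U,\Self\}$ of features. The
language $\mLP$ is $\mathcal{ALC}_{reg}$ with these features. Its \emph{basic
roles} are the role names $r$ and, if $I \in \Phi$, their inverses $r^-$. Its
\emph{atoms} are the concept names, the nominals $\{a\}$ with $a \in \IN$ if
$O \in \Phi$, and the concepts $\E r.\Self$ with $r \in \RN$ if $\Self \in \Phi$.

An \emph{interpretation} $\mI$ has a non-empty domain $\Delta^\mI$ and assigns a
subset $A^\mI$, a binary relation $r^\mI$ and an element $a^\mI$ to each
$A \in \CN$, $r \in \RN$ and $a \in \IN$. The roles $\varepsilon$ and $U$ denote
the identity and the full relation on $\Delta^\mI$, and the test $C?$ denotes the
identity on $C^\mI$. The constructors $R^-$, $R \circ S$, $R \mor S$ and $R^*$
denote inverse, composition, union and reflexive-transitive closure. On concepts,
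$\top$, $\bot$, $\lnot$, $\mand$ and $\mor$ have their Boolean meaning. Writing
$R(x) = \{y \mid \tuple{x,y} \in R^\mI\}$ and $\#$ for cardinality, we put
\[
\begin{array}{rcl@{\qquad}rcl}
\{a\}^\mI &=& \{a^\mI\}, &
(\E r.\Self)^\mI &=& \{x \mid x \in r(x)\},\\[0.7ex]
(\E R.C)^\mI &=& \{x \mid R(x) \cap C^\mI \neq \emptyset\}, &
({\geq}n\,R.C)^\mI &=& \{x \mid \#(R(x) \cap C^\mI) \geq n\},\\[0.7ex]
(\V R.C)^\mI &=& \{x \mid R(x) \subseteq C^\mI\}, &
({\leq}n\,R.C)^\mI &=& \{x \mid \#(R(x) \cap C^\mI) \leq n\}.
\end{array}
\]

We call $\mI$ \emph{finitely branching} (resp.\ \emph{serial}) if $R(x)$ is
finite (resp.\ non-empty) for all $x \in \Delta^\mI$ and all basic roles $R$. It
is \emph{unreachable-objects-free} if each of its objects ends a path along basic
roles that starts at some $a^\mI$.

Throughout, $\mI$ and $\mI'$ are two interpretations. After renaming, their
domains are disjoint. Thus $R(x)$ is unambiguous: it is computed in the
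interpretation to which $x$ belongs. We abbreviate $C^\mI \cup C^{\mI'}$ to
$\ext{C}$.

\section{Semi-Positive Concepts}

The \emph{semi-positive concepts} $C,D$ of $\mLP$ are generated together with the
\emph{$\E$-roles} $R$ and the \emph{$\V$-roles} $S$ by the following grammar,
where $B$ is an atom, $\rho$ a basic role and $n \geq 0$ an integer:
\[
\begin{array}{rcl@{\qquad}l}
C,D &::=& \top \mid \bot \mid B \mid C \mand D \mid C \mor D
          \mid \E R.C \mid \V S.C\\[0.5ex]
    &\mid& {\geq}n\,\rho.C \mid {\leq}n\,\rho.(\lnot C)
         & (\text{if } Q \in \Phi)\\[0.5ex]
    &\mid& \E U.C \mid \V U.C & (\text{if } U \in \Phi)\\[0.5ex]
R &::=& \rho \mid \varepsilon \mid R \circ R \mid R \mor R \mid R^* \mid C?\\[0.5ex]
S &::=& \rho \mid \varepsilon \mid S \circ S \mid S \mor S \mid S^* \mid (\lnot C)?
\end{array}
\]
Those in which $\bot$ does not occur are \emph{positive}. From here on,
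``concept'' means ``semi-positive concept of $\mLP$''. The empty conjunction is
$\top$ and the empty disjunction is $\bot$.

For objects $x$ and $x'$, we write $x \leqsp x'$ if $x \in \ext{C}$ implies
$x' \in \ext{C}$ for all concepts $C$, and $x \leqpos x'$ if this implication
holds for all positive $C$. We write $x \eqsp x'$ if both $x \leqsp x'$ and
$x' \leqsp x$.

\section{Comparisons and the Hennessy-Milner Property}

A relation $Z \subseteq \Delta^\mI \times \Delta^{\mI'}$ is an
\emph{$\mLP$-comparison} between $\mI$ and $\mI'$ if
\begin{align}
& Z(a^\mI,a^{\mI'}) \text{ for all } a \in \IN; \label{c:ind}\\
\intertext{for every $\tuple{x,x'} \in Z$, every atom $B$ and every basic role $R$,}
& x \in \ext{B} \text{ implies } x' \in \ext{B}, \label{c:atom}\\
& \text{each } y \in R(x) \text{ has some } y' \in R(x')
  \text{ with } Z(y,y'), \label{c:forth}\\
& \text{each } y' \in R(x') \text{ has some } y \in R(x)
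  \text{ with } Z(y,y'), \label{c:back}\\
& \text{if } Q \in \Phi \text{ then $Z$ contains a bijection }
  h : R(x) \to R(x'); \label{c:bij}\\
\intertext{and finally}
& \text{if } U \in \Phi \text{ then $Z$ has domain } \Delta^\mI
  \text{ and range } \Delta^{\mI'}. \label{c:univ}
\end{align}
This is the definition in~\cite{DN13}, with its twelve conditions grouped by
means of atoms and basic roles.

Call a set $P \subseteq \Delta^\mI \cup \Delta^{\mI'}$ \emph{closed} (under $Z$)
if $Z(x,x')$ and $x \in P$ imply $x' \in P$. For closed $P$, the bijection $h$
in~\eqref{c:bij} maps $R(x) \cap P$ into $P$, so $h^{-1}$ maps
$R(x') \setminus P$ into the complement of $P$. Hence
\begin{equation}\label{c:count}
\#(R(x) \cap P) \leq \#(R(x') \cap P)
\quad\text{and}\quad
\#(R(x') \setminus P) \leq \#(R(x) \setminus P).
\end{equation}

\begin{lemma}\label{lem:pres}
If $Z$ is an $\mLP$-comparison between $\mI$ and $\mI'$, then $\ext{C}$ is closed
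for every concept $C$. That is, $Z(x,x')$ implies $x \leqsp x'$. This remains
true if the bijection in~\eqref{c:bij} is replaced by the
inequalities~\eqref{c:count} for all closed $P$.
\end{lemma}

This lemma and the results below are proved in the appendix.

The converse direction rests on a lemma about two finite sets. Say that a concept
$C$ \emph{meets} a set $Y$ if $Y \cap \ext{C} \neq \emptyset$, and \emph{covers}
$Y$ if $Y \subseteq \ext{C}$.

\begin{lemma}\label{lem:key}
Let $X \subseteq \Delta^\mI$ and $X' \subseteq \Delta^{\mI'}$ be finite.
\begin{enumerate}
\item[(a)] If every concept that meets $X$ meets $X'$, then each $y \in X$ has
some $y' \in X'$ with $y \leqsp y'$.
\item[(b)] If every concept that covers $X$ covers $X'$, then each $y' \in X'$
has some $y \in X$ with $y \leqsp y'$.
\item[(c)] If $\#X = \#X'$ and $\#(X \cap \ext{C}) \leq \#(X' \cap \ext{C})$ for
every concept $C$, then there is a bijection $h : X \to X'$ with $y \leqsp h(y)$
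for all $y \in X$.
\end{enumerate}
\end{lemma}

When $X$ and $X'$ are sets of successors, the three hypotheses are supplied by
existential, universal and number restrictions, respectively. This yields the
main theorem.

\begin{theorem}[{\cite[Theorem~4.6]{DN13}}]\label{thm:main}
Assume that
\begin{itemize}
\item $\mI$ and $\mI'$ are finitely branching,
\item $a^\mI \leqsp a^{\mI'}$ for all $a \in \IN$,
\item in case $U \in \Phi$, either both interpretations are finite and
$\IN \neq \emptyset$, or both are unreachable-objects-free.
\end{itemize}
Then $\{\tuple{x,x'} \in \Delta^\mI \times \Delta^{\mI'} \mid x \leqsp x'\}$ is
the largest $\mLP$-comparison between $\mI$ and $\mI'$. Thus, for
$x \in \Delta^\mI$ and $x' \in \Delta^{\mI'}$, we have $x \leqsp x'$ iff some
$\mLP$-comparison between $\mI$ and $\mI'$ contains $\tuple{x,x'}$.
\end{theorem}

As observed in~\cite{DN13}, seriality makes $\bot$ dispensable when there are no
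number restrictions.

\begin{theorem}[{\cite[Theorem~4.7]{DN13}}]\label{thm:pos}
If $Q \notin \Phi$ and $\mI$ is serial, then Theorem~\ref{thm:main} holds with
$\leqpos$ in place of $\leqsp$, both in its assumptions and in its conclusion.
\end{theorem}

The next example is not needed for any proof. It explains why we prove
Lemma~\ref{lem:key}(c) rather than derive it from the marriage theorem.

\begin{example}\label{ex:Hall}
Let $X$ and $X'$ be disjoint finite sets of equal size. Let
$G \subseteq X \times X'$ satisfy Hall's condition: $\#G[Y] \geq \#Y$ for all
$Y \subseteq X$, where $G[Y]$ is the image of $Y$. Take $\Phi = \{Q\}$,
$\IN = \emptyset$, $\RN = \{r\}$, $\CN = \{A_y \mid y \in X\}$ and, with new
objects $u$ and $u'$,
\begin{itemize}
\item $\Delta^\mI = X \cup \{u\}$, \ $r^\mI = \{u\} \times X$, \
$A_y^\mI = \{y\}$,
\item $\Delta^{\mI'} = X' \cup \{u'\}$, \ $r^{\mI'} = \{u'\} \times X'$, \
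$A_y^{\mI'} = G[\{y\}]$.
\end{itemize}
The relation $Z = G \cup \{\tuple{u,u'}\}$ satisfies \eqref{c:ind}
and~\eqref{c:atom}. Objects other than $u$ and $u'$ have no successors. At
$\tuple{u,u'}$, Hall's condition for singletons gives~\eqref{c:forth}. Together
with $\#X = \#X'$, Hall's condition for $X$ gives~\eqref{c:back}, and for
$X \cap P$ it gives~\eqref{c:count}. So $u \leqsp u'$ by Lemma~\ref{lem:pres}.
Theorem~\ref{thm:main} now provides a bijection $h : X \to X'$ with
$y \leqsp h(y)$, whence $h(y) \in A_y^{\mI'}$. Thus $h$ is a perfect matching
in~$G$.
\myend
\end{example}

\section{Characterizing Bisimulation in the Case with $Q$}

An \emph{$\mLP$-bisimulation} is an $\mLP$-comparison in which the
implication~\eqref{c:atom} is an equivalence. Equivalently, it is a comparison
whose inverse is a comparison too. Lemma~\ref{lem:key}(c) applies here as well:
when all its inequalities are equalities, the bijection automatically pairs
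equivalent objects.

\begin{theorem}[{\cite[Theorem~5.1]{DN13}}]\label{thm:bis}
Assume that $Q \in \Phi$, that $\mI$ and $\mI'$ are finitely branching, and that
$a^\mI \eqsp a^{\mI'}$ for all $a \in \IN$. In case $U \in \Phi$, assume also
that both interpretations are unreachable-objects-free. Then
$\{\tuple{x,x'} \in \Delta^\mI \times \Delta^{\mI'} \mid x \eqsp x'\}$ is the
largest $\mLP$-bisimulation between $\mI$ and $\mI'$.
\end{theorem}

\section{Conclusions}

We have reproved the Hennessy-Milner theorem of~\cite{DN13} for every set of
features and under its original assumptions. One family of distinguishing
concepts replaces the separate constructions for the forth condition, the back
condition, number restrictions and the universal role. The exchange procedure and
the analysis of its failure give way to the removal of one pair from a minimal
tight concept. Compared with a proof through the marriage theorem, there is no
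Hall condition to verify. There is also no division into a critical and a
non-critical case, as there is in the induction of~\cite{HV50}.

\appendix

\section{Proofs}

\subsection*{Proof of Lemma~\ref{lem:pres}}

For $P \subseteq \Delta^\mI \cup \Delta^{\mI'}$, put
$\dia_R P = \{w \mid R(w) \cap P \neq \emptyset\}$ and
$\bx_R P = \{w \mid R(w) \subseteq P\}$. We show by simultaneous induction on the
grammar that each $\ext{C}$ is closed, and that $\dia_R$ for $\E$-roles $R$ and
$\bx_R$ for $\V$-roles $R$ send closed sets to closed sets. If $U \in \Phi$, we
count $U$ as a role of both kinds. Note that arbitrary unions and intersections
of closed sets are closed.

\begin{itemize}
\item \emph{Basic roles and $U$.} Conditions~\eqref{c:forth} and~\eqref{c:back}
hold for these roles (for $U$, by~\eqref{c:univ}). Let $P$ be closed and
$Z(x,x')$. If $R(x)$ has an element in $P$, then so has $R(x')$,
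by~\eqref{c:forth}. If $R(x) \subseteq P$, then $R(x') \subseteq P$,
by~\eqref{c:back}.

\item \emph{Other roles.} Apply the induction hypothesis to the right-hand sides
of
\[
\begin{array}{rcl@{\qquad\qquad}rcl}
\dia_\varepsilon P &=& P, & \bx_\varepsilon P &=& P,\\[0.5ex]
\dia_{R \circ S} P &=& \dia_R \dia_S P, &
\bx_{R \circ S} P &=& \bx_R \bx_S P,\\[0.5ex]
\dia_{R \mor S} P &=& \dia_R P \cup \dia_S P, &
\bx_{R \mor S} P &=& \bx_R P \cap \bx_S P,\\[0.5ex]
\dia_{R^*} P &=& \bigcup_{k \geq 0} \dia_R^k P, &
\bx_{R^*} P &=& \bigcap_{k \geq 0} \bx_R^k P,\\[0.5ex]
\dia_{C?} P &=& \ext{C} \cap P, &
\bx_{(\lnot C)?} P &=& \ext{C} \cup P.
\end{array}
\]

\item \emph{Concepts.} For atoms, use~\eqref{c:atom}. The cases $\top$, $\bot$,
$\mand$ and $\mor$ are intersections and unions. Further,
$\ext{\E R.C} = \dia_R \ext{C}$ and $\ext{\V R.C} = \bx_R \ext{C}$. For
${\geq}n\,R.C$ and ${\leq}n\,R.(\lnot C)$, use the first and the second
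inequality of~\eqref{c:count}, respectively, with $P = \ext{C}$.
\myend
\end{itemize}

\subsection*{Proof of Lemma~\ref{lem:key}}

\emph{Parts (a) and (b).} Let $y \in X$. For each $y' \in X'$ for which
$y \leqsp y'$ fails, pick a concept true at $y$ and false at $y'$, and let $C_y$
be the conjunction of these concepts. Then $C_y$ is true at $y$, and every
$y' \in X' \cap \ext{C_y}$ satisfies $y \leqsp y'$. For~(a), apply the hypothesis
to $C_y$, which meets $X$. For~(b), apply it to $\bigsqcup_{y \in X} C_y$, which
covers $X$.

\medskip\noindent
\emph{Part (c).} We use induction on $\#X$, the case $X = \emptyset$ being
trivial. Put
\[ d(C) = \#(X' \cap \ext{C}) - \#(X \cap \ext{C}), \]
and call $C$ \emph{tight} if $d(C) = 0$. Since $d \geq 0$ and, by
inclusion-exclusion,
\[ d(C \mand D) + d(C \mor D) = d(C) + d(D), \]
the conjunction of two tight concepts is tight.

Among the tight concepts that meet $X$ (such as $\top$), choose $T$ with
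$\#(X \cap \ext{T})$ least. Take $y \in X \cap \ext{T}$. As $d \geq 0$, part~(a)
gives $y' \in X'$ with $y \leqsp y'$. In particular, $y' \in \ext{T}$.

Removing $y$ and $y'$ lowers $d(C)$ only if $C$ is true at $y'$ and false at $y$,
and then it lowers it by one. Such a $C$ is not tight. Otherwise $C \mand T$
would be tight and true at $y'$, so it would meet $X$; being false at $y$, it
would contradict the choice of $T$. Hence $X \setminus \{y\}$ and
$X' \setminus \{y'\}$ again satisfy the hypothesis of~(c). Extend the bijection
given by induction by $h(y) = y'$.
\myend

\subsection*{Proof of Theorem~\ref{thm:main}}

Let $Z$ be the relation in the statement. It contains every comparison by
Lemma~\ref{lem:pres}, so it remains to check that it is one.

\begin{itemize}
\item Condition~\eqref{c:ind} is assumed, and~\eqref{c:atom} holds because atoms
are concepts.

\item Let $Z(x,x')$, let $R$ be a basic role, and consider the finite sets
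$X = R(x)$ and $X' = R(x')$. Since the concepts $\E R.C$ and $\V R.C$ pass from
$x$ to $x'$, the hypotheses of Lemma~\ref{lem:key}(a) and~(b) hold. This
gives~\eqref{c:forth} and~\eqref{c:back}.

\item Let moreover $Q \in \Phi$. The concept ${\geq}n\,R.C$ with
$n = \#(X \cap \ext{C})$ passes from $x$ to $x'$, so
$\#(X \cap \ext{C}) \leq \#(X' \cap \ext{C})$. For $C = \top$, this reads
$\#X \leq \#X'$, and the concept ${\leq}m\,R.(\lnot\bot)$ with $m = \#X$ gives
the reverse inequality. Now Lemma~\ref{lem:key}(c) gives~\eqref{c:bij}.

\item Let $U \in \Phi$. If both interpretations are finite and $a \in \IN$, the
argument for~\eqref{c:forth} and~\eqref{c:back} applies to $x = a^\mI$,
$x' = a^{\mI'}$ and $R = U$, and gives~\eqref{c:univ}. If both are
unreachable-objects-free, start from~\eqref{c:ind} and follow a path to any given
object, using~\eqref{c:forth} for a path in $\mI$ and~\eqref{c:back} for a path
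in $\mI'$. Every object on the path has a $Z$-partner, so again~\eqref{c:univ}
holds.
\myend
\end{itemize}

\subsection*{Proof of Theorem~\ref{thm:pos}}

Positive concepts are semi-positive, so by Lemma~\ref{lem:pres} every comparison
is contained in $\leqpos$. For $Q \notin \Phi$, the rest of the preceding proof
needs only parts~(a) and~(b) of Lemma~\ref{lem:key}. When these arguments are run
with positive concepts, $\bot$ can appear only as the disjunction
$\bigsqcup_{y \in X} C_y$ over an empty $X$. But $X$ is either $\Delta^\mI$ or a
set of successors in the serial interpretation $\mI$, and so is non-empty.
\myend

\subsection*{Proof of Theorem~\ref{thm:bis}}

Let $Z$ be the relation in the statement. Applying Lemma~\ref{lem:pres} to a
bisimulation and to its inverse shows that $Z$ contains every bisimulation.
Clearly, $Z$ satisfies~\eqref{c:ind} and the two-way form of~\eqref{c:atom}.

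Let $Z(x,x')$, let $R$ be a basic role, and put $X = R(x)$ and $X' = R(x')$. The
concepts ${\geq}n\,R.C$ pass in both directions, so
$\#(X \cap \ext{C}) = \#(X' \cap \ext{C})$ for all $C$, including $\top$. The
bijection $h$ of Lemma~\ref{lem:key}(c) maps $X \cap \ext{C}$ into
$X' \cap \ext{C}$, hence onto it, as these finite sets have the same size. Thus
$y \eqsp h(y)$ for all $y \in X$. This proves~\eqref{c:bij}, which
implies~\eqref{c:forth} and~\eqref{c:back}. Condition~\eqref{c:univ} follows
along paths, as in the proof of Theorem~\ref{thm:main}.
\myend

\end{document}
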